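# Detecting Superspreaders Without False Positives: A Phase Transition at Gap Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A superspreader is a source that contacts at least $k$ distinct destinations in a stream of $N$ packets. Streaming detectors save memory by accepting a small chance of reporting an *innocent* source, one with fewer than $k/b$ destinations. We ask how much memory is needed if this may never happen, while each superspreader must still be caught with probability at least $2/3$.

We measure expected memory on *quiet* streams, in which every source is innocent. Our algorithms are correct on all streams, and use $O(k)$ further words for each source that is not innocent. For constant $b$, the optimal memory is $\Theta(N)$ bits when $1<b<2$, and $\Theta(\frac Nk\log^{(\lceil b\rceil-2)}k)$ bits when $b>2$, where $\log^{(i)}$ is the $i$-fold logarithm. At $b=2$ it is $\Theta(N/k^{1/3})$, up to a factor of the word size. The results assume free random hash functions, $N\ge10\lceil b\rceil k$, and $w$-bit addresses with $2\log N<w\le k^{1/5}$. We also give extensions to rare false positives, deletions, sliding windows and distributed monitors.

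## 1 Introduction

Network monitors look for hosts that contact many distinct destinations, because scanners and worms behave this way. Venkataraman, Song, Gibbons and Blum [16] named such hosts *superspreaders*. They posed detection as a gap problem: report the sources with at least $k$ distinct destinations, but not those with fewer than $k/b$. For constant $b$, their algorithms use $O(\frac Nk\log\frac1\delta)$ words and misjudge any given source with probability at most $\delta$.

Two remarks in [16] lead to our question. First, false positives matter more than false negatives: innocent sources are numerous, and a report may get a host throttled. Second, ordinary traffic has very few superspreaders, so most of the memory goes to innocent sources. The two-level filter of [16] was designed to cut that cost. We put the two concerns together.

> How much memory must a monitor spend on innocent traffic if it may never report an innocent source?

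We call such a detector *sound*. Its reports are true whatever its random choices, even if the hash functions become known. For packet counts, soundness is cheap, since $O(N/k)$ words suffice deterministically [13]. For distinct destinations, the monitor must rule out that the packets it has forgotten were repeats. To our knowledge, no earlier sound detector uses $o(N)$ bits on all quiet streams.

The answer depends sharply on the gap $b$. The value $b=2$, used in the running examples of [16], turns out to be a critical point.

| Gap | Lower bound (bits) | Upper bound |
|---|---|---|
| $1<b<2$ | $\Omega(N)$ | $O(N)$ bits |
| $b=2$ | $\Omega(N/k^{1/3})$ | $O(N/k^{1/3})$ words |
| $2<b\le3$ | $\Omega(\frac Nk\log k)$ | matching |
| $3<b\le4$ | $\Omega(\frac Nk\log\log k)$ | matching |
| any constant $b>2$ | $\Omega(\frac Nk\log^{(\lceil b\rceil-2)}k)$ | matching |

*Table 1. Expected memory of sound detection on quiet streams, under the assumptions of Section 2.1.*

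Our contributions are as follows.

- We give two sound algorithms. *Quota filtering* handles $b$ at or near 2. *Multi-level filtering* uses $\lceil b\rceil-1$ levels, and each added level replaces the overhead by its logarithm.
- We prove the lower bounds in Table 1 for all one-pass algorithms. We also determine the memory throughout the transition around $b=2$, up to a factor $O(w\log k)$. The critical window is $|b-2|=O(k^{-1/3})$.
- We show that iterated logarithms also govern detection with rare false positives, and that quota filtering handles deletions and sliding windows. In contrast, more than $b$ monitors that each send one message need $\Omega(N)$ bits for sound detection.

The savings concern traffic in which few sources reach $k/b$ destinations. When a constant fraction of the traffic comes from sources near the thresholds, we claim no improvement. The results are asymptotic, and we report no experiments.

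Section 2 gives definitions and earlier approaches. Section 3 describes the algorithms, Section 4 the lower bounds, and Section 5 the extensions. Section 6 concludes. Formal statements and proofs are in the appendices.

## 2 Problem Definition and Previous Approaches

### 2.1 Problem Definition

A stream is a sequence of at most $N$ source-destination pairs $(x,y)$, fixed in advance, in which pairs may repeat. The *degree* $D_x$ is the number of distinct destinations of $x$. Put $d=\lceil k/b\rceil$. A source is a *superspreader* if $D_x\ge k$ and *innocent* if $D_x<d$. A stream is *quiet* if all its sources are innocent.

A one-pass detector is *sound* if, on every stream:

1. it reports no innocent source, for any value of its random bits;
2. it reports each superspreader with probability at least $1-\delta$.

Its *quiet memory* is the maximum, over quiet streams, of its expected peak memory.

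**Standing assumptions.** The parameters $b>1$ and $0<\delta\le1/3$ are constants, and $k$ is sufficiently large. The one exception is that $b$ may vary with $k$ in the results on the transition around 2. Addresses and words have $w$ bits, and
$$N\ge10\lceil b\rceil k,\qquad 2\log_2N<w\le k^{1/5}.$$
As in [16], hash functions are uniformly random and are not charged to memory.

| Symbol | Meaning |
|---|---|
| $N$ | Bound on the number of packets |
| $k$, $d$ | Superspreaders have degree $\ge k$; innocent sources have degree $<d$ |
| $g$ | $k-2d$, the signed distance from gap two |
| $V$ | Number of sources that are not innocent (unknown to the detector) |
| $\delta$ | False negative probability |

*Table 2. Notation.*

The transition around $b=2$ is described by the function
$$\Phi=\begin{cases}|g|&\text{if } g\le-k^{2/3},\\ k^{2/3}&\text{if } |g|\le k^{2/3},\\ (k/g)^2&\text{if } g\ge k^{2/3}.\end{cases}$$

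### 2.2 Related Work and Previous Approaches

Work since [16] has improved the accuracy, speed and memory of superspreader detection [11, 15, 17, 18]. These algorithms rely on estimates of degrees, which can be too high.

**Previous Approaches:** We consider four routes to soundness.

- *Approach 1:* Keep a destination list or a bitmap [7] for each source. Finding $d$ list entries or $d$ set bits proves that the degree is at least $d$. This takes $\Omega(N)$ bits on a quiet stream whose sources all have degree $d-1$.
- *Approach 2:* Raise the reporting threshold of the filters in [16] to $d$ sampled destinations. This makes them sound, but forces a constant sampling rate in the last level. The same stream again costs $\Omega(N)$ bits.
- *Approach 3:* Give each candidate a distinct counter with very small failure probability $\beta$. Optimal counters have size linear in $\log(1/\beta)$ [3], and deterministic counters need $\Omega(k)$ bits [5].
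- *Approach 4:* Collect witnesses. For integer $b$, Konrad [10] finds one source together with $k/b$ of its destinations in space $\tilde O(n+n^{1/b}k)$, where $n$ is the number of possible sources. His algorithm starts collecting when a degree passes a multiple of $k/b$, an idea that our second algorithm shares. It assumes that pairs never repeat, so that degrees can be counted exactly.

**Other Related Work:** One-sided error has been studied for norms, heavy hitters and point queries by Brody and Woodruff [4] and by Indyk, Narayanan and Woodruff [9]. Estan and Varghese [6] place filters in series to find large flows. Iterated logarithms arise from successively stronger filters in the round trade-off for sparse set disjointness, due to Sağlam and Tardos [14]. Our setting has a single pass, and the gap takes the role of the number of rounds.

Our lower bounds use the standard direct-sum argument for information [2] and a variant of Marton's coupling argument [12]. They also use a strong data-processing inequality [1], in the way it is used for correlation testing and Gap-Hamming in [8]. We prove the versions that we need.

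## 3 Algorithms for Sound Detection

In both algorithms, a report rests on stored evidence of $d$ distinct destinations. Estimates decide only how much evidence to collect. An overestimate can therefore waste memory, but cannot cause a false report.

### 3.1 Quota Filtering Algorithm

Suppose a source has degree $D$ so far. It can become a superspreader with only $k-D$ further destinations. To end with $d$ witnesses, we should already hold $D-(k-d)$ of them. When $b=2$, this number is at most zero for every innocent source. The only reason to store witnesses for an innocent source is thus our uncertainty about $D$.

Sampling at rate $\rho$ leaves an uncertainty of about $\sqrt{k/\rho}$. A source near the threshold then costs about $\rho k+\sqrt{k/\rho}$ words, which is smallest at $\rho\approx k^{-1/3}$.

**Algorithm Description:** The parameters are a rate $\rho$ and a margin $\Delta$, where $1/\rho$ and $\Delta$ are integers. Let $h$ hash pairs to $[0,1)$. We keep a sample $T$ of pairs, and witness sets $W_x$ that are stored only when nonempty. Let $\hat D_x$ be $1/\rho$ times the number of pairs of $x$ in $T$. The *quota* of $x$ is
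$$q_x=\hat D_x+\Delta-(k-d).$$
On a packet $(x,y)$:

1. If $h(x,y)<\rho$, add $(x,y)$ to the set $T$.
2. If $|W_x|<\min(q_x,d)$, add $y$ to the set $W_x$.
3. If $|W_x|$ has just reached $d$, report $x$.

**Analysis:** At $b=2$, the algorithm is sound and uses $O(N/k^{1/3}+Vk)$ words in expectation. For $|g|\le k/40$, it uses $O(\frac Nk\Phi\log k+Vk)$ words. See Theorem B.1.

**Example:** Let $k=10^6$, $b=2$ and $\delta=0.1$. The analysis permits $\rho=1/40$ and $\Delta=20{,}000$. The sample holds 2.5% of the distinct pairs in expectation, and a source has no witnesses until its estimated degree exceeds 480,000.

### 3.2 Multi-Level Filtering Algorithm

When $b>2$, we can wait until a source appears to have more than $d$ destinations and only then begin collecting evidence. A superspreader still has more than $d$ new destinations to come. Evidence costs $O(k)$ bits, so the waiting test should err with probability $O(1/k)$. Such a test takes $O(\log k)$ bits.

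When $b>3$, there is time to run a cheaper test before that one. It need only err with probability $O(1/\log k)$, and so takes $O(\log\log k)$ bits. Each level uses up slightly more than $d$ destinations, which leaves room for $L=\lceil b\rceil-1$ levels.

**Algorithm Description:** Set
$$u=\Big\lfloor\frac{k-Ld}{3L}\Big\rfloor,\qquad \delta'=\frac\delta{2L},\qquad \alpha=\frac{\ln(1/\delta')}u,\qquad \phi(D)=1-\Big(1-\frac1k\Big)^D.$$
Since $L<b$, we have $u=\Theta(k)$. All hash functions are independent. At each level, one of them *admits* each distinct pair with probability $\alpha$.

A *gate of strength $\lambda$* is a version of the two-level filter of [16] that works on short fingerprints.

1. Sources are hashed into $\lceil N/k\rceil\lambda$ classes.
2. On its first admitted pair, a class receives a record of $c=\lceil2e^2(k/u)^2\ln\lambda\rceil$ zero bits.
3. From then on, each pair of the class sets each bit independently with probability $1/k$. These choices are made by hashing the pair.
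4. The class is *open* once the fraction of set bits is at least $\frac12(\phi(d+u)+\phi(d+2u))$. A packet is forwarded to the next level if its class is open after the update.

For $i<L$, level $i$ is a gate of strength $\lambda_i=\lceil\log^{(L-1-i)}k\rceil$, where $\log^{(0)}k=k$.

Level $L$ collects evidence. On its first admitted pair, a source receives a record containing its full address and a bitmap of $B=\lceil k^2/(2u\delta')\rceil$ bits. Each later pair of that source is hashed to one bit, which is set. The source is reported when $d$ bits are set.

**Analysis:** The algorithm is sound and uses $O(\frac Nk\log^{(\lceil b\rceil-2)}k+Vk)$ bits in expectation. See Theorem C.1.

## 4 Lower Bounds

The lower bounds allow unlimited memory on streams that are not quiet. We plant one superspreader in quiet traffic. It contacts sets $X_1,\dots,X_J$ in successive segments of the stream, and then a last set $Y$ of size somewhat below $d$.

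Suppose the memory retains little information about each $X_j$. Then many other sets would have produced the same memory contents. If $Y$ is denser than $X_j$, one of these sets lies almost entirely inside $Y$. Substituting such sets gives a stream on which the detector ends in the same state but the source is innocent. A sound detector therefore cannot report it.

It remains to keep the detector from noticing the planted source early and spending more memory on it.

**Near gap two.** Each background source contacts two independent sets, whose union is just under $d$. The planted sets are negatively correlated, which enlarges their union by about $\gamma k$. Noticing this takes $\Omega(\gamma^{-2})$ bits per source. A detector that does not notice needs $\Omega(\gamma k-g)$ bits per source to exclude the substitution. Balancing the two gives $\Omega(\frac Nk\Phi)$ (Theorem D.1).

**Above gap two.** Each segment uses fresh random addresses, so the planted source stands out only by reappearing. If the memory holds $s$ bits about it, an unrelated source looks the same with probability about $2^{-s}$. Thus the information held about it grows by at most one exponential per segment. It must reach $k^{\Omega(1)}$, which gives the iterated logarithm (Theorem D.2). An initial segment of many small sources makes the bound tight at integer $b$ as well.

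## 5 Extensions

The proofs for this section are in Appendix E.

### 5.1 Rare False Positives

Suppose each innocent source may be reported with probability $\beta$, while $\delta$ remains constant. Reports go to a write-only output and may be repeated. For sufficiently small $\beta\ge1/N$, the optimal quiet memory is
$$\Theta\Big(\frac Nk\log^{(\lceil b\rceil-1)}\frac1\beta\Big)\text{ bits}.$$
A factor $\log(1/\beta)$ is therefore needed on quiet traffic exactly when $b\le2$.

### 5.2 Deletions and Sliding Windows

Call a pair *live* if it has not been deleted since its last arrival or, for sliding windows, if it occurs among the last $N$ packets. Degrees now count live pairs. Quota filtering needs three changes:

- A pair that dies is removed from $T$ and $W_x$. For sliding windows, stored pairs carry their latest arrival times.
- While $q_x\ge d$, every arriving destination is added to $W_x$.
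- While $q_x<d$, we trim $W_x$ to at most $\max(q_x,0)$ elements after each update.

A source is reported whenever $|W_x|\ge d$. At $b=2$, innocent sources cost $O(N\log N/k^{1/3})$ words in expectation at any given time.

### 5.3 Distributed Monitors

It is observed in [16] that the two-level filter needs much communication when the stream is split among monitors. For sound detection in one round, the obstacle is inherent. Suppose more than $b$ monitors each send one message to a center. Then the messages need $\Omega(N)$ expected bits on some quiet input, for every constant $b$.

## 6 Conclusion

Under our standing assumptions, excluding false positives on quiet traffic costs $\Theta(N)$ bits below gap two and about $N/k^{1/3}$ at gap two. Above gap two it costs only an iterated logarithm more than $N/k$, and $\lceil b\rceil-1$ levels of filtering achieve the optimum. The factor of the word size at $b=2$ remains open, as does the best dependence on $V$.

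## A Analysis Background

All theorems below are under the standing assumptions of Section 2.1. We write $z^+=\max(z,0)$ and measure information in nats. Let $\mu_p$ be the law of a subset of $[k]$ that contains each element independently with probability $p$.

**Fact A.1.** The following inequalities are standard.

(a) (Hoeffding) The mean of $c$ independent bits deviates from its expectation by at least $z$ in a given direction with probability at most $e^{-2cz^2}$.

(b) (Bernstein) If $Z\sim\mathrm{Bin}(D,\rho)$ and $D,\Delta\le k$, then $Z/\rho$ deviates from $D$ by at least $\Delta$ in a given direction with probability at most $e^{-\rho\Delta^2/(3k)}$.

(c) (Pinsker and $\chi^2$ bounds) Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. For bits with means $\xi$ and $p$,
$$2(\xi-p)^2\le\mathrm{kl}(\xi\|p)\le\frac{(\xi-p)^2}{p(1-p)}.$$

**Lemma A.2 (Covering).** Let $0<p<p'<1$, and let $X\sim\mu_p$ and $Y\sim\mu_{p'}$ have any joint law. For every fixed family $\mathcal A$ of subsets of $[k]$ and every $z>0$,
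$$\Pr\big[X\in\mathcal A,\text{ and }|X'\setminus Y|\ge z\text{ for all }X'\in\mathcal A\big]\le e^{-(p'-p)^2z/2}.$$

*Proof.* Let $\mathcal B$ be the family of sets $Y$ that satisfy the second condition. The probability is at most $\min(\mu_p(\mathcal A),\mu_{p'}(\mathcal B))$. It suffices to show that $\mu_p(\mathcal A)\mu_{p'}(\mathcal B)\le e^{-(p'-p)^2z}$ when both families are nonempty.

Generate $X'\sim\mu_p(\cdot\mid\mathcal A)$ and $Y'\sim\mu_{p'}(\cdot\mid\mathcal B)$ one element at a time. Let $\xi_i$ be the probability that $i\in X'$ given $X'\cap[i-1]$, and define $\zeta_i$ likewise for $Y'$. Using one fresh uniform $U_i\in[0,1)$, put $i$ in $X'$ if $U_i<\xi_i$, and in $Y'$ if $U_i<\zeta_i$.

If $i\in X'\setminus Y'$, then $\xi_i>\zeta_i$, so $(\xi_i-p)+(p'-\zeta_i)>p'-p$. Fact A.1(c) then gives
$$\mathrm{kl}(\xi_i\|p)+\mathrm{kl}(\zeta_i\|p')\ge(p'-p)^2.$$
There are always at least $z$ such indices. By the chain rule, the sum of the left side over all $i$ has expectation $-\ln\mu_p(\mathcal A)-\ln\mu_{p'}(\mathcal B)$. The claim follows. □

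**Lemma A.3 (Data processing).** Let $(A_i,B_i)$, $i\in[k]$, be independent pairs of bits with means $p$ and covariance $-\gamma$. Put $v=p(1-p)$. If $\sigma$ is independent of $B$ given $A$, then
$$I(\sigma;B)\le\frac{\gamma^2}{2v^3}I(\sigma;A).$$

*Proof.* The bits $B_{<i}$ are obtained from $A_{<i}$ by independent noise, so
$$I(\sigma;B)=\sum_iI(\sigma,B_{<i};B_i)\le\sum_iI(\sigma,A_{<i};B_i).$$
Suppose $A_i$ has conditional mean $\xi$ given $(\sigma,A_{<i})$. Then $B_i$ has conditional mean $p-\gamma(\xi-p)/v$. By Fact A.1(c), its divergence from a bit of mean $p$ is at most
$$\frac{\gamma^2(\xi-p)^2}{v^3}\le\frac{\gamma^2}{2v^3}\mathrm{kl}(\xi\|p).$$
Take expectations, and use $\sum_iI(\sigma,A_{<i};A_i)=I(\sigma;A)$. □

## B Quota Filtering Algorithm: Analysis

**Theorem B.1.** Let $|g|\le k/40$. With suitable $\rho$ and $\Delta$, quota filtering is sound. Its expected peak memory is $O(\frac Nk\Phi+Vk)$ words if $g\le k^{2/3}$, and $O(\frac Nk\Phi\log k+Vk)$ words otherwise.

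*Proof.* Both parameter choices below satisfy $\rho\Delta^2\ge k/\delta$ and $2\Delta\le k-d$.

*False positives.* A reported source has $d$ distinct destinations in $W_x$, so it is not innocent.

*False negatives.* Follow a superspreader $x$ until its degree reaches $k$. Each new destination changes $\hat D_x-D_x$ by an independent term with mean zero and variance at most $1/\rho$. By Kolmogorov's maximal inequality, $\hat D_x\ge D_x-\Delta$ throughout this period, except with probability $k/(\rho\Delta^2)\le\delta$.

Assume this inequality holds, and suppose that $|W_x|<d$ throughout the period. The *deficit* $D_x-|W_x|$ starts at zero. It increases only when Step 2 refuses a destination, and after such a step
$$|W_x|\ge q_x\ge D_x-(k-d).$$
So the deficit never exceeds $k-d$. When $D_x=k$, this gives $|W_x|\ge d$, a contradiction.

*Memory.* The sample has expected size at most $\rho N$. Sources that are not innocent hold at most $Vd$ witnesses. Quotas are nondecreasing integers, so $|W_x|\le q_x^+$ at the end of the stream. For an innocent source of final degree $D$,
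$$q_x^+\le(\hat D_x-D-\Delta)^++(D+2\Delta-k+d)^+.$$
The last term is convex in $D$, vanishes at $D=0$, and equals $(2\Delta-g)^+$ at $D=d$. Hence
$$q_x^+\le(\hat D_x-D-\Delta)^++\frac Dd(2\Delta-g)^+.\tag{1}$$

If $g\le k^{2/3}$, take $\Delta=\lceil k^{2/3}\rceil$ and $1/\rho=\lfloor\delta k^{1/3}\rfloor$. Since $(z-\Delta)^+\le z^2/(4\Delta)$, the first term of (1) has expectation at most $D/(4\rho\Delta)\le D\Delta/k$. The degrees sum to at most $N$, so the sample and the innocent sources' witnesses take $O(\frac Nk\Phi)$ words.

If $g>k^{2/3}$, take $\Delta=\lfloor g/2\rfloor$ and $1/\rho=\lfloor\Delta^2/(6k\ln k)\rfloor$. The second term of (1) is zero. By Fact A.1(b), the first is positive with probability at most $k^{-2}$. Innocent sources therefore hold at most $Nd/k^2\le N/k$ witnesses in expectation. Finally, $\rho N=O(\frac Nk\Phi\log k)$. □

## C Multi-Level Filtering Algorithm: Analysis

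**Theorem C.1.** For every constant $b>1$, multi-level filtering is sound. Its expected peak memory is $O(\frac Nk\log^{(\lceil b\rceil-2)}k+Vk)$ bits.

We first analyze one gate.

**Lemma C.2.** Feed a fixed stream of at most $N$ packets to a gate of strength $\lambda\ge2$.

(a) A source of degree below $d$ has any packet forwarded with probability $O(1/\lambda)$.

(b) A source of degree $D\ge d+3u$ has more than $D-(d+3u)$ distinct pairs forwarded, except with probability $\delta'+1/\lambda$.

(c) The gate uses $O(N/k)$ bits, plus $O(\log\lambda)$ bits per record.

*Proof.* Any $D$ distinct pairs set each bit independently with probability $\phi(D)$. For $D<k$ we have $\phi(D+1)-\phi(D)\ge1/(ek)$. The opening threshold is thus at distance at least $u/(2ek)$ from both $\phi(d+u)$ and $\phi(d+2u)$. By Fact A.1(a), a set of at most $d+u$ pairs reaches the threshold with probability at most $1/\lambda$. Likewise, a set of $d+2u$ pairs fails to reach it with probability at most $1/\lambda$.

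(a) Other sources contribute at most $k/\lambda$ distinct pairs to the class in expectation. They contribute more than $u$ with probability at most $k/(u\lambda)=O(1/\lambda)$. Otherwise the class has at most $d+u$ pairs.

(b) One of the source's first $u$ distinct pairs is admitted, except with probability $(1-\alpha)^u\le\delta'$. Its next $d+2u$ distinct pairs then open the class, except with probability $1/\lambda$. The last of these pairs and all later packets are forwarded.

(c) Write a class as a bucket in $[\lceil N/k\rceil]$ and a remainder in $[\lambda]$. Store the records in bucket order, each with its remainder, and write the bucket sizes in unary. □

*Proof of Theorem C.1.* The input to a level is independent of that level's hash functions, so the lemma applies to each gate in turn.

*False positives.* A bitmap at level $L$ belongs to one source, and each distinct destination sets at most one of its bits.

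*False negatives.* We have $k\ge L(d+3u)$. By Lemma C.2(b), a superspreader reaches level $L$ with degree at least $d+3u$, except with probability $2(L-1)\delta'$. Here we use $1/\lambda_i\le\delta'$, which holds for large $k$.

At level $L$, it receives a record within its first $u$ distinct pairs, except with probability $\delta'$. Its next $d+u$ distinct pairs have at most $k^2/(2B)\le u\delta'$ pairwise hash collisions in expectation. So they set at least $d$ bits, except with probability $\delta'$. The total failure probability is at most $2L\delta'=\delta$.

*Memory.* Level 1 creates at most $\alpha N=O(N/k)$ records in expectation, each of $O(\log^{(L-1)}k)$ bits.

Now let $i\ge2$. By Lemma C.2(a), an expected $O(N/\lambda_{i-1})$ distinct pairs of innocent sources reach level $i$. They create $O(N/(k\lambda_{i-1}))$ records in expectation. A record at level $i$ has $O(\lambda_{i-1})$ bits; for $i=L$, this holds because $B+w=O(k)$. Innocent sources therefore cost $O(N/k)$ bits at each such level.

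Every other source creates at most one record per level, for $O(k)$ bits in all. Since $L-1=\lceil b\rceil-2$, the bound follows. □

## D Proofs of the Lower Bounds

**Theorem D.1.** There is an absolute constant $0<\kappa\le1/40$ such that, for $|g|\le\kappa k$, every sound detector has quiet memory $\Omega(\frac Nk\Phi)$ bits. Consequently, it needs $\Omega(N/k^{1/3})$ bits at $b=2$, and $\Omega(N)$ bits for constant $b<2$.

**Theorem D.2.** For constant $b>2$, every sound detector has quiet memory $\Omega(\frac Nk\log^{(\lceil b\rceil-2)}k)$ bits.

The detector may read a random string $R$ and the index of the current packet for free. Its memory is a bit string of variable length. We may assume that its reports are determined by $R$ and its final memory, because saving reports costs nothing on a quiet stream. Let $M$ be its quiet memory.

Lowering $d$ preserves soundness and cannot increase $M$. This gives the claim for constant $b<2$ from the first part of Theorem D.1. It also lets us replace $b$ by $\lceil b\rceil$ in Theorem D.2.

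### D.1 Planting a source

The *background* stream has a constant number $J$ of segments. Segment $j$ consists of $m_j$ independent *entries*, each an address together with a set drawn from $\mu_{p_j}$. An entry occupies exactly $\ell_j$ packets. It lists pairs from its address to the members of its set in increasing order, and is truncated or padded with the dummy pair $(0,0)$ as needed.

We use two kinds of addresses:

- *Fixed:* every $m_j$ equals $m$, and entry $i$ of each segment has address $i$.
- *Hidden:* all addresses are independent and uniform in $[N^2]$.

In the *planted* experiment $Q$, draw $x$ uniformly from $[m]$ or $[N^2]$, respectively. Independently draw sets $(X_1,\dots,X_J,Y)$ whose union is $[k]$, with marginals $X_j\sim\mu_{p_j}$ and $Y\sim\mu_{p'}$. In segment $j$, overwrite one entry by $(x,X_j)$. This is entry $x$ for fixed addresses, and a uniformly random entry for hidden addresses. Finally, append the pairs $(x,y)$ for $y\in Y$.

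A run is *clean* if no $X_j$ is truncated and no other entry has address $x$. In a clean run, $x$ is a superspreader.

Let $\sigma_j$ be the memory after segment $j$, and let $\sigma_0$ be the initial memory. Write $K_j(\sigma_j\mid R,\sigma_{j-1},x,X_j)$ for the transition probability with overwriting, and $\bar K_j(\sigma_j\mid R,\sigma_{j-1})$ for that without. Averaging $K_j$ over the law of $(x,X_j)$ gives $\bar K_j$. Put $f_j=K_j/\bar K_j$.

For $1\le j\le J+1$, let $Q_j$ be the experiment in which the segments before $j$ are not overwritten. Thus $Q_1=Q$. Consider the joint law of $R$, $x$, the planted sets, the memory states and the contents of segments $j$ onward. On these variables,
$$\frac{dQ}{dQ_j}=f_1\cdots f_{j-1}.\tag{2}$$
Define
$$I_j=\mathbb E_{Q_j}\ln f_j=I_{Q_j}(x,X_j;\sigma_j\mid R,\sigma_{j-1}).$$

**Lemma D.3.** For $s>0$, we have $Q_j[\ln f_j>s]\le(I_j+1)/s$. Suppose the background has $\mathcal N$ possible values and fails to be quiet with probability $\varepsilon$. Then, with entropy taken under the background law,
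$$m_jI_j\le H(\sigma_j\mid R,\sigma_{j-1})\le2M+2+\varepsilon\ln\mathcal N.$$

*Proof.* Since $f\ln(1/f)\le1$, the negative part of $\ln f_j$ has expectation at most 1 under $Q_j$. Markov's inequality applied to the positive part gives the first claim.

Under $Q_j$, segment $j$ has its background law and is independent of the overwritten position. So $I_j$ is at most the average, over its entries $Z$, of $I(Z;\sigma_j\mid R,\sigma_{j-1})$. The entries are independent given $(R,\sigma_{j-1})$, so these terms sum to at most $H(\sigma_j\mid R,\sigma_{j-1})$.

For the last inequality, reveal whether the background is quiet, which costs at most one bit. If it is quiet, $\sigma_j$ has a prefix-free encoding of expected length at most $2M+1$. In any case, $\sigma_j$ has at most $\mathcal N$ values given $R$. □

**Lemma D.4.** Suppose the detector is sound, $p'-p_j\ge a>0$ for all $j$, and $r=d-p'k\ge k^{2/3}/2$. Suppose also that $Q[\text{clean}]=1-o(1)$. If $Q[f_1\cdots f_J>e^s]\le1/3$, then
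$$s\ge\frac{a^2r}{4J}-\ln(4J).$$

*Proof.* Let $\mathcal A_j$ consist of the sets $X'\subseteq[k]$ with the following property. Some packet sequence of the same length as segment $j$, in which $x$ contacts only members of $X'$, takes the detector from $\sigma_{j-1}$ to $\sigma_j$. This family is determined by $(R,x,\sigma_{j-1},\sigma_j)$. In a clean run, it contains $X_j$.

Let $F_j$ be the event that $X_j\in\mathcal A_j$ and every $X'\in\mathcal A_j$ has $|X'\setminus Y|\ge r/(2J)$.

Consider a clean run with $|Y|<p'k+r/2$ in which no $F_j$ occurs. For each $j$, choose $X'_j\in\mathcal A_j$ with $|X'_j\setminus Y|<r/(2J)$, and replace segment $j$ by a corresponding packet sequence. The final memory is unchanged. The degree of $x$ is now at most
$$|Y|+\sum_j|X'_j\setminus Y|<p'k+r=d.$$
By soundness, $x$ is not reported on the modified stream, and hence not in the original run.

Under $Q$, the run is clean and $x$ is reported with probability at least $2/3-o(1)$. Also $Q[|Y|\ge p'k+r/2]\le e^{-r^2/(2k)}=o(1)$. Therefore $Q[\bigcup_jF_j]\ge2/3-o(1)$.

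Under $Q_{J+1}$, the family $\mathcal A_j$ is independent of $(X_j,Y)$. Lemma A.2 gives $Q_{J+1}[F_j]\le e^{-a^2r/(4J)}$. By (2),
$$\tfrac23-o(1)\le\tfrac13+Je^{s-a^2r/(4J)}.$$
For large $k$, the last term is therefore at least $1/4$. □

### D.2 Proof of Theorem D.1

Use fixed addresses, with $J=2$, $m=\lfloor N/(3k)\rfloor$ and $\ell_1=\ell_2=k$. The stream has at most $N$ packets, and every run is clean. Put $S=1+M/m$.

Let $\gamma=0$ if $g\le-k^{2/3}$, and $\gamma=2\max(g,k^{2/3})/k$ otherwise. Then $0\le\gamma\le1/20$. Set
$$p'=\frac{1-\gamma}2,\qquad p_1=p_2=p=1-\sqrt{1-p'}.$$
We have $2p-p^2=p'$ and $0.27<p<0.3$. Hence $p^2>\gamma$ and $p'-p=p(1-p)>1/6$. Moreover,
$$r=d-p'k=\frac{\gamma k-g}2\ge\frac{k^{2/3}}2.$$

*The planted sets.* Independently for each element of $[k]$, give its indicators in $X_1$ and $X_2$ means $p$ and covariance $-\gamma$. Let $Y=[k]\setminus(X_1\cup X_2)$. An element lies in $X_1\cup X_2$ with probability $2p-p^2+\gamma=1-p'$, so $Y\sim\mu_{p'}$.

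*The background.* Each source in $[m]$ has degree $\mathrm{Bin}(k,p')$. Thus $\varepsilon\le Ne^{-2r^2/k}\le Ne^{-k^{1/3}/2}$. Also $\ln\mathcal N\le N\le2^{k^{1/5}}$, so $\varepsilon\ln\mathcal N=o(1)$. Lemma D.3 gives $I_1,I_2=O(S)$.

*The second segment.* Compare the laws of $(R,x,\sigma_1,X_2,\sigma_2)$ under $Q$ and $Q_2$. In both, $\sigma_2$ is generated from the other variables by $K_2$. Given $(R,x)$, the variables $\sigma_1$ and $X_2$ have the same marginals in both experiments, and they are independent under $Q_2$. The divergence of the first law from the second is therefore $I_Q(\sigma_1;X_2\mid R,x)$. By Lemma A.3,
$$I_Q(\sigma_1;X_2\mid R,x)\le108\gamma^2I_Q(\sigma_1;X_1\mid R,x)\le108\gamma^2I_1=O(\gamma^2S).$$

Suppose $\gamma^2S$ is below a sufficiently small absolute constant. Then the two laws are within total variation distance $1/9$. Put $s_j=9(I_j+1)$. Lemma D.3 gives
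$$Q[\ln f_1>s_1]\le\tfrac19,\qquad Q[\ln f_2>s_2]\le\tfrac19+\tfrac19.$$
Lemma D.4 now applies with $a=1/6$ and $s=s_1+s_2=O(S)$, and yields $S=\Omega(r)$.

In all cases, then, $S=\Omega(\min(\gamma^{-2},r))=\Omega(\Phi)$. For small enough $\kappa$ and large $k$, this forces $S\ge2$. Hence $M=m(S-1)=\Omega(\frac Nk\Phi)$. □

### D.3 Proof of Theorem D.2

Let $t=\lceil b\rceil$, and assume $d=\lceil k/t\rceil$. The construction works for all $t\ge2$, and only the last step needs $t\ge3$.

Use hidden addresses, with $J=t$, $\eta=k^{-1/5}$ and $m=\lfloor N/(10tk)\rfloor$. Set
$$p_1=(2t-1)\eta,\qquad m_1=m\lceil1/\eta\rceil,\qquad \ell_1=\lceil2t\eta k\rceil,$$
$$p_j=\frac1t-2\eta,\qquad m_j=m,\qquad \ell_j=d-1\qquad(2\le j\le t),$$
and $p'=1/t-\eta$. The $t+1$ probabilities sum to 1. Assign each element of $[k]$ independently to one of $X_1,\dots,X_t,Y$ with these probabilities.

The stream has at most $(2t+2+o(1))mk\le N$ packets and $n_e\le2m/\eta$ entries. Some $X_j$ is truncated with probability at most $te^{-2\eta^2k}$. Another entry has address $x$ with probability at most $n_e/N^2\le1/N$. So the run is clean with probability $1-o(1)$. In Lemma D.4 we may take $a=\eta$, and we have $r\ge\eta k$.

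*The background.* It is quiet unless two addresses coincide. Hence
$$\varepsilon\ln\mathcal N\le\frac{n_e^2}{N^2}\cdot n_e(k+w)\le\frac{16m^3k^{8/5}}{N^2}=o(m).$$
Put $S=1+M/m$. We may assume $S\le k^{1/5}$, since otherwise the theorem holds. Lemma D.3 gives $I_1=O(\eta S)=O(1)$, and $I_j=O(S)$ for $j\ge2$.

*Growth across segments.* Define
$$\Sigma_0=0,\qquad s_j=3t(I_j+1)e^{\Sigma_{j-1}},\qquad \Sigma_j=\Sigma_{j-1}+s_j.$$
By (2) and Lemma D.3, the probability under $Q$ that $j$ is the first index with $\ln f_j>s_j$ is at most
$$e^{\Sigma_{j-1}}\,Q_j[\ln f_j>s_j]\le\frac1{3t}.$$
Consequently,
$$Q\big[f_1\cdots f_j\le e^{\Sigma_j}\text{ for all }j\le t\big]\ge\tfrac23.\tag{3}$$

We have $\Sigma_1=O(1)$, and so $\Sigma_2=O(S)$. Choose a large constant $C$ such that $U_2=CS$ is at least $3\Sigma_2$ and at least $9t(I_j+1)$ for every $j$. Put $U_j=e^{U_{j-1}}$ for $j\ge3$. Since $U(1+e^{U/3})\le e^U$ for large $U$, induction gives $\Sigma_j\le U_j/3$. In particular, writing $\exp^{(i)}$ for the $i$-fold exponential,
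$$\Sigma_t\le\exp^{(t-2)}(CS).\tag{4}$$

By (3) and Lemma D.4,
$$\Sigma_t\ge\frac{\eta^3k}{4t}-\ln(4t)=\Omega(k^{2/5}).$$
For $t\ge3$, comparison with (4) gives $S=\Omega(\log^{(t-2)}k)$. This tends to infinity, so $M=m(S-1)=\Omega(\frac Nk\log^{(t-2)}k)$. □

## E Proofs for the Extensions

**Theorem E.1.** For constant $b>1$, there is $\beta_0>0$ such that the following holds for $1/N\le\beta\le\beta_0$. In the model of Section 5.1, the optimal quiet memory is $\Theta(\frac Nk\log^{(\lceil b\rceil-1)}\frac1\beta)$ bits.

*Proof.* For the upper bound, make all $L$ levels gates. Take $\lambda_L=\lceil C/\beta\rceil$ for a large constant $C$, and $\lambda_i=\lceil\log\lambda_{i+1}\rceil$ for $i<L$. Report the source of every packet that leaves the last gate. Lemma C.2(a) bounds the false positive probability by $\beta$. For small $\beta_0$, Lemma C.2(b) bounds the false negative probability by $2L\delta'=\delta$. As in Theorem C.1, level 1 costs $O(\frac Nk\log\lambda_1)=O(\frac Nk\log^{(L)}\frac1\beta)$ bits, and each later level costs $O(N/k)$ bits.

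For the lower bound, use the construction of Section D.3, and call the packets to $Y$ segment $t+1$. We may again assume $S\le k^{1/5}$, because $\log(1/\beta)\le w\le k^{1/5}$. The derivations of (3) and (4) did not use soundness.

Under $Q_j$, cut the stream after segment $j$. Then $x$ is innocent unless another entry has its address or $|Y|\ge d$. Each exception has probability at most $1/N\le\beta$. So $x$ is reported during segment $j$ with $Q_j$-probability at most $3\beta$. Summing over $j$ and using (2) and (3),
$$\tfrac23-o(1)\le\tfrac13+3(t+1)\beta e^{\Sigma_t}.$$
Thus $\Sigma_t\ge\ln(1/\beta)-O(1)$. By (4), $S=\Omega(\log^{(t-1)}\frac1\beta)$. For small $\beta_0$ this forces $S\ge2$, and the bound on $M$ follows. □

**Theorem E.2.** Let $|g|\le k/40$. Consider either at most $N$ insertions and deletions, or a sliding window of $N$ packets. With suitable parameters, the algorithm of Section 5.2 never reports a currently innocent source. At any fixed time, it reports each current superspreader with probability at least $1-\delta$. Its expected memory at that time is $O(\frac Nk\Phi\log N)$ words, plus $O(1)$ words for each live pair of a source that is not innocent.

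*Proof.* Take $\Delta=\max(\lceil k^{2/3}\rceil,\lfloor g/2\rfloor)$ and $1/\rho=\lfloor\Delta^2/(6k\ln N)\rfloor$. All witnesses are live, so no report is false.

Fix a source and a time. The relevant period is the whole stream so far or, for sliding windows, the last $N$ arrivals. It contains $O(N)$ arrivals and deaths. After each, apply Fact A.1(b) to $\min(D_x,k)$ of the live pairs of $x$. Except with probability $O(1/N)$, we have $\hat D_x\ge\min(D_x,k)-\Delta$ throughout the period.

A refusal or a trim requires $q_x<d$, that is, $\hat D_x<k-\Delta$. On the event above, this implies $D_x<k$ and $q_x\ge D_x-(k-d)$. The deficit is therefore at most $k-d$ just after a refusal or trim, and no other step increases it. If the period contains no refusal or trim, every live pair is a witness and the deficit is zero. In either case, $D_x\ge k$ implies $|W_x|\ge d$.

The sample costs $O(\rho N)=O(\frac Nk\Phi\log N)$ words. An innocent source has $\hat D_x\le D_x+\Delta$ except with probability $N^{-2}$. In that case (1) gives $q_x<d$ and
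$$|W_x|\le\frac{D_x}d(2\Delta-g)^+=O(D_x\Phi/k).$$
In the exceptional case, $|W_x|\le D_x$. Summing over sources proves the memory bound. □

**Theorem E.3.** Let $b>1$ be constant. Suppose the packets are divided among more than $b$ monitors. The monitors share random bits with a center, and each sends it one message. If the center's reports are sound, the expected total message length is $\Omega(N)$ bits on some quiet input.

*Proof.* Let $M$ bound the expected total length on quiet inputs. Use $t=\lfloor b\rfloor+1$ of the monitors. In Section D.1, take fixed addresses, $J=t-1$, $m=\lfloor N/(tk)\rfloor$ and $\ell_j=d-1$. Choose a constant $p'\in(1/t,1/b)$, and put $p_j=(1-p')/(t-1)<p'$. Let the planted sets be a random partition of $[k]$ with these probabilities. The run is clean with probability $1-o(1)$.

Give segment $j$ to monitor $j$, and the final packets to monitor $t$. Let $\sigma_j$ be the list of the first $j$ messages. Each segment on its own is a quiet input, so $H(\sigma_j\mid R,\sigma_{j-1})\le2M+1$. Hence $I_j=O(1+M/m)$.

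The ratio $f_j$ now depends only on $R$, $x$, $X_j$ and the $j$th message. These have the same joint law under $Q$ and $Q_j$. By the tail bound in Lemma D.3,
$$Q[f_1\cdots f_J>e^s]\le\tfrac13\qquad\text{for } s=3J\sum_j(I_j+1)=O(1+M/m).$$
The proof of Lemma D.4 applies unchanged, with $a=\Omega(1)$ and $r=\Omega(k)$. It gives $s=\Omega(k)$, so $M=\Omega(N)$. □
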